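# Correct or Copy: Sharp Thresholds for Error Propagation in Iterative Feature Selection and Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as i-IF-Learn select features using the current cluster labels and then cluster the same data again. We ask when such a round repairs the errors in its input and when it reproduces them. In a two-component Gaussian mixture, the outcome is all or nothing outside a critical window. It is decided by whether the signal energy of the selected features exceeds their selection bias. For rare and weak features we obtain sharp phase boundaries, which also hold for data-dependent initial labels. They reverse the ranking known from classification: false discovery rate thresholding is the optimal threshold rule, while Higher Criticism thresholding copies its errors on a whole region where it would classify new samples consistently. Keeping the *least* significant features along with the most significant ones cancels the bias. This two-sided rule attains the optimal one-round boundary over all score-based selection rules and all distance-based clustering methods.

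## 1 INTRODUCTION

When $n$ samples have $p\gg n$ features, most features typically say nothing about the clusters. Good labels help to find the useful features, and good features help to find the labels, so many methods alternate between the two tasks. The i-IF-Learn framework of Ma, Wang and Fan (2026) scores each feature by an $F$-statistic against the current pseudo-labels. It then applies Higher Criticism thresholding (HCT) and clusters a spectral embedding of the retained features.

Its authors identify error propagation as the main danger, and guard against it by mixing an unsupervised statistic into the score. They do not determine when errors propagate. A noise feature is selected because it happens to agree with the pseudo-labels, and it agrees with the wrong ones as much as with the right ones. The selected data therefore contain two clusterings: the true one and a copy of the input. We ask which of them the next round finds.

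### 1.1 Related Work

Alternating schemes include those of Witten and Tibshirani (2010) and Arias-Castro and Pu (2017). One round of our loop is supervised PCA (Bair et al., 2006) with pseudo-labels as the response.

The closest guarantees are sufficient conditions. Ma et al. (2026) state consistency for mean shifts of at least $(\log p)^2/\sqrt n$, by an argument that treats the labels as independent of the tested feature. Liu et al. (2023) recover all informative features from an initial clustering with vanishing error. Xu et al. (2025) analyze reselection for sparse PCA up to constants. We work at the scale $\sqrt{\log p/n}$, where false selections are unavoidable, and find exact constants.

For classifying *new* samples, Donoho and Jin (2008, 2009) showed that HCT attains the optimal phase diagram and that false discovery rate (FDR) thresholding does not. See also Jin (2009), Fan et al. (2013), and Moryoussef and Kipnis (2026). Jin et al. (2017) give phase diagrams for one-shot unsupervised screening. In these settings no wrong labels are fed back into the selection.

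Selection bias itself is well known (Ambroise and McLachlan, 2002). Lederman et al. (2026) prove that Lloyd's algorithm can freeze in high dimensions, and that Hartigan's algorithm avoids this. The freezing studied here is caused by selection, and it persists when the clustering objective is optimized globally.

### 1.2 Our Contribution

- We give a finite-sample criterion, for any mean vector, under which one round returns exactly the true labels or exactly its input.
- We find the boundary between these outcomes for HCT. In the copying phase, labels that are 99% correct are never improved, even at parameters where PCA without selection makes no errors.
- We find the best boundary attainable by thresholding and show that FDR thresholding attains it. Mixing in an uninformative unsupervised score does not prevent copying below it.
- We propose two-sided HCT and prove a matching lower bound.

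### 1.3 Organization

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 ALGORITHM: SELECTING AND CLUSTERING ON THE SAME DATA

### 2.1 One Round

Let $X\in\mathbb R^{n\times p}$ have columns $X_j$. Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Given pseudo-labels $y\in\{\pm1\}^n$, put
$$z_j=X_j^\top y/\sqrt n,\qquad \pi_j=2\bar\Phi(|z_j|).$$
Here $F_j=z_j^2$ is the $F$-statistic when the center and noise variance are known.

The IF step chooses a feature set $S$. The Learn step returns $\mathcal T(y)$, the sign vector of the leading eigenvector of $X_SX_S^\top$. The loop is $y^{(i+1)}=\mathcal T(y^{(i)})$.

### 2.2 Feature Selection by Thresholding

Let $\pi_{(1)}\le\dots\le\pi_{(p)}$ be the ordered $p$-values.

**HCT** keeps the $k$ smallest $p$-values, where $1\le k\le p/2$ maximizes
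$$\frac{k-p\pi_{(k)}}{\sqrt{k(1-k/p)}}.$$
This is the normalization of Donoho and Jin (2008). Ma et al. use it in their proofs, although their algorithm prints $\pi_{(k)}$ in the denominator. Let $\hat t$ be the smallest selected $|z_j|$.

**FDR thresholding** is the rule of Benjamini and Hochberg (1995) at level $1/\log p$. It uses the largest $k$ with $p\pi_{(k)}\le k/\log p$.

A **ranked rule** keeps the $k$ largest composite scores
$$R_j=\omega\,\Phi^{-1}(1-\pi_j)+(1-\omega)U_j .$$
The weight $\omega\in(0,1]$ is fixed, and $k$ may be chosen in any way, even by an oracle. The $U_j$ are independent $N(0,1)$ variables, independent of the data and fixed across rounds. They idealize an unsupervised statistic with no power against weak features.

### 2.3 Two-Sided HCT

Let $t^\circ\in(0,1]$ solve $t^\circ\varphi(t^\circ)=\hat t\varphi(\hat t)$. **Two-sided HCT** selects
$$S=\{j:|z_j|\ge\hat t\}\cup\{j:|z_j|\le t^\circ\}.$$
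For $\hat t>1$, this thresholds $F_j-\log F_j$ in place of $F_j$. The motivation is that, for $\xi\sim N(0,1)$,
$$\mathbb E(\xi^2-1)1\{|\xi|\ge t\}=2t\varphi(t)=-\mathbb E(\xi^2-1)1\{|\xi|\le t\}.\tag{1}$$
The two groups of noise features thus have opposite biases. The same balance defines the classical unbiased test of a normal variance (Lehmann and Romano, 2005). Its role resembles that of the Onsager correction (Bayati and Montanari, 2011), but the Learn step is left unchanged.

## 3 MODEL ASSUMPTIONS AND THEORETICAL GUARANTEE

Let $X=\ell\mu^\top+Z$, where $\ell\in\{\pm1\}^n$ and $Z$ has independent $N(0,1)$ entries. Let $\mathrm{Err}(v,v')$ be the fraction of disagreements between two labelings, minimized over a global sign.

We orient $y$ so that its overlap $\rho=\rho(y)=y^\top\ell/n$ is nonnegative. Then $\mathrm{Err}(y,\ell)=\varepsilon:=(1-\rho)/2$. With $\theta=\sqrt n\mu$ and $\xi=Z^\top y/\sqrt n$, we have $z=\rho\theta+\xi$. Positive constants $c,C$ may change from line to line.

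For a selected set $S$ of size $k$, define
$$a=\sum_{S}\theta_j^2,\quad b=\sum_S(\xi_j^2-1),\quad g=\sum_S\theta_j\xi_j,\quad Q=\sum_S(1+\theta_j^2+\xi_j^2).$$
Thus $a$ is the selected signal energy and $b$ is the selection bias. Set
$$\Delta=a-b,\qquad H=a+|b|+2|g|,\qquad \eta=\frac{H(\sqrt{nQ}+n)}{(1-\rho^2)^2\Delta^2}.$$

**Theorem 3.1 (Correct or copy).** *Let $\mu$ be arbitrary and $C\log p\le n\le p$. For each $y$ with $\rho<1$, take a list of at most $p^2$ feature sets, determined by $z$ and by randomness independent of $Z$. For a listed set define*
$$y^*=y\ \text{ if }\Delta<0,\qquad y^*=\ell\ \text{ if }\Delta>0\text{ and }\textstyle\sum_S(z_j^2-1)\ge0 .$$
*Whenever $y^*$ is defined, the following hold with absolute constants.*

1. *With probability at least $1-e^{-n}$, $\mathrm{Err}(\mathcal T(y),y^*)\le C\eta^2$ for all $y$ and all listed sets.*
2. *For each fixed $y$, with probability at least $1-1/p$, $\mathcal T(y)=\pm y^*$ for all listed sets with $\eta\le c/\sqrt{\log p}$.*

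We now adopt the rare and weak model. Fix $\alpha,\beta\in(0,1)$ and $r>0$, and let $p\to\infty$ with
$$n=\lfloor p^\alpha\rfloor,\qquad D=p/n,\qquad L=\log D .$$
The vector $\theta$ has $s\sim pD^{-\beta}$ nonzero entries, each equal to $\pm\tau$, where $\tau=\sqrt{2rL}$. The **effective strength** under pseudo-labels $y$ is $x=\rho^2r$.

Let $J\subset(0,1)$ be a compact set of overlaps. A rule **corrects** on $J$ if both of the following hold.

- For some $c>0$, with probability tending to one, $\mathrm{Err}(\mathcal T(y),\ell)\le D^{-c}$ simultaneously for all $y$ with $\rho(y)\in J$.
- $\mathbb P(\mathcal T(y)=\pm\ell)\to1$, uniformly over fixed $y$ with $\rho(y)\in J$.

It **copies** on $J$ if both hold with the target $\ell$ replaced by $y$. The theorems below apply to every compact $J$ on which their inequalities hold.

Three boundaries appear. The first is the classification boundary of Donoho and Jin:
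$$x_*=\begin{cases}(\beta-\tfrac12)_+,&\beta\le 3/4,\\ (1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$
The other two are
$$x_{\rm FDR}=\max\Big\{(1-\sqrt{1-\beta})^2,\ \frac{\rho\beta}{2+\rho}\Big\},\qquad x_{\rm HC}=\max\{x_*,\ \kappa(\rho)\beta\},$$
where
$$\kappa(\rho)=\frac{1-2\rho^2+\sqrt{1+14\rho^2+\rho^4}}{6-\rho^2}\in\Big(\frac13,\frac35\Big).$$
We have $x_*\le x_{\rm FDR}\le x_{\rm HC}$. For $\beta<3/4$ both inequalities are strict, and as $\rho\to1$ the boundaries tend to $(\beta-\frac12)_+$, $\beta/3$ and $3\beta/5$.

**Theorem 3.2 (HCT).** *HCT corrects if $x>x_{\rm HC}$, and copies if $x_*<x<x_{\rm HC}$.*

**Theorem 3.3 (The best threshold).**

*(a) FDR thresholding corrects if $x>x_{\rm FDR}$.*

*(b) If $x<x_{\rm FDR}$, then for any fixed $\omega\in(0,1]$ and $\delta>0$, every ranked rule with $nD^\delta\le k\le p/2$ copies.*

*(c) If $x<x_{\rm FDR}$ and $\omega=1$, then for each fixed $y$, with probability tending to one, every $1\le k\le p/2$ gives $\mathrm{Err}(\mathcal T(y),\ell)\ge c$.*

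For example, take $\beta=0.4$, $r=0.2$ and labels that are 99% correct. Then $x\approx0.19$ lies between $x_{\rm FDR}\approx0.13$ and $x_{\rm HC}\approx0.24$. FDR thresholding repairs every error and HCT repairs none. PCA without selection is also exact here, by Theorem 3.1 with all features selected.

The reliability weight of Ma et al. does not detect this failure. At a copied fixed point of HCT, more than $n$ features are selected, all with $p$-values below $D^{-c}$ (Lemma A.2). Their weight, which tests these $p$-values for uniformity, therefore tends to one.

**Theorem 3.4 (Two-sided HCT).** *Two-sided HCT corrects if $x>x_*$.*

**Theorem 3.5 (Lower bound).** *Fix $y$. Draw $\ell$ uniformly among labelings with a given overlap with $y$, tending to $\rho\in(0,1)$. Independently, let the $\theta_j$ be independent, equal to each of $\pm\tau$ with probability $D^{-\beta}/2$ and to zero otherwise. Let $S$ be any function of $z$, and let $\hat\ell$ be any function of $(y,z,X_SX_S^\top)$. If $x<x_*$, then*
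$$\mathrm{Err}(\hat\ell,\ell)\ge\mathrm{Err}(y,\ell)-o_{\mathbb P}(1).$$

This covers PCA, $k$-means, Laplacian eigenmaps, and every other method based on Euclidean or cosine distances between the rows of $X_S$.

Uniformity in $y$ lets us follow the loop without sample splitting.

**Corollary 3.6 (Many rounds).** *Let $y^{(0)}$ depend on the data in any way, with $\rho(y^{(0)})\to\rho\in(0,1)$ in probability.*

- *In the correcting cases of Theorems 3.2–3.4, $\sup_{i\ge1}\mathrm{Err}(y^{(i)},\ell)\to0$ in probability.*
- *In the copying cases, with probability tending to one, $\mathrm{Err}(y^{(i)},y^{(0)})\le D^{-c}$ for all $i\le D^c$.*

*If $y^{(0)}$ is independent of $(Z,U)$, then with probability tending to one these errors are zero for all $i\ge1$.*

**Proposition 3.7 (Global 2-means).** *Replace the Learn step by the global optimum of 2-means, with opposite centers, on the top $d$ principal component scores, for any $2\le d\le n$. The simultaneous error bounds of Theorems 3.2 and 3.3(a) then hold with $o(1)$ in place of $D^{-c}$.*

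## 4 DISCUSSION

False discoveries cost little when new samples are classified, because they only add noise. When the same samples are reclustered, they vote for the current labels. This is why the liberal threshold of HCT becomes a liability in the loop, and why adding uninformative features with the opposite bias removes it.

Our results concern two clusters with independent Gaussian noise of known variance, and we report no experiments. We do not analyze the Kolmogorov–Smirnov statistic itself. The copying theorems do not cover Laplacian eigenmaps, and information about $\ell$ can survive in the second eigenvector. Theorems 3.3(c) and 3.5 concern one round. Extending the criterion to correlated features and to more clusters remains open.

## A TECHNICAL DETAILS AND PROOFS

We use two standard matrix facts.

- A standard Gaussian matrix $W$ with $k$ columns and at most $n$ rows satisfies $\|WW^\top-kI\|\le C(\sqrt{nk}+n)$ with probability at least $1-e^{-3n}$ (Vershynin, 2018).
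- The leading unit eigenvectors of symmetric matrices $A$ and $A+E$ differ, up to sign, by at most $2^{3/2}\|E\|$ divided by the top eigengap of $A$. This is the Davis–Kahan bound of Yu et al. (2015).

### A.1 Proof of Theorem 3.1

**Step 1: The selected Gram matrix has two spikes.** Put $e=\ell/\sqrt n$ and $u=y/\sqrt n$. Then
$$X_S=Y+W,\qquad Y=e\theta_S^\top+u\xi_S^\top,\qquad W=(I-uu^\top)Z_S .$$
Condition on $\xi$ and the auxiliary randomness. This fixes $S$ and $Y$, while the columns of $W$ remain independent standard Gaussians in $u^\perp$. Expanding the product gives
$$X_SX_S^\top=kI+A+E,\qquad A=a\,ee^\top+b\,uu^\top+g(eu^\top+ue^\top),$$
where $E=YW^\top+WY^\top+WW^\top-k(I-uu^\top)$.

Since $\|YW^\top\|\le\|W\theta_S\|+\|W\xi_S\|$, we have
$$\|E\|\le C(\sqrt{nQ}+n)\tag{2}$$
except with probability $3e^{-3n}$. A union bound covers all $2^np^2$ pairs $(y,S)$.

**Step 2: The leading eigenvector of $A$ has signs $\pm y^*$.** Let $e_+$ and $e_-$ be the normalized restrictions of $\ell$ to the correctly and incorrectly labeled samples, and let $V$ be their span. In this basis,
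$$e=(\sqrt{1-\varepsilon},\sqrt\varepsilon),\qquad u=(\sqrt{1-\varepsilon},-\sqrt\varepsilon).$$
With $\sigma=\sqrt{1-\rho^2}$, it follows that $e_+^\top Ae_-=\sigma\Delta/2$.

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $A$ on $V$. The off-diagonal entry gives $\lambda_1-\lambda_2\ge\sigma|\Delta|$. We also have $\lambda_1\ge\sigma^2|\Delta|$:

- If $\Delta<0$, a unit vector $w\in V$ orthogonal to $e$ gives $w^\top Aw=\sigma^2b\ge\sigma^2|\Delta|$.
- If $\Delta>0$, then $e^\top Ae=u^\top Au+\sigma^2\Delta$, and $u^\top Au=\sum_S(z_j^2-1)\ge0$.

As $A$ vanishes on $V^\perp$, its top eigengap is at least $\sigma^2|\Delta|$.

The leading eigenvector $v=v_+e_++v_-e_-$ satisfies $(\lambda_1-\lambda_2)v_+v_-=\sigma\Delta/2$. Since $\lambda_1-\lambda_2\le2H$,
$$\operatorname{sign}(v)=\pm y^*,\qquad \min_i|v_i|\ge\frac{\sigma|\Delta|}{4H\sqrt n}.\tag{3}$$

**Step 3: The uniform bound.** By Davis–Kahan, the leading eigenvector $\hat v$ of $X_SX_S^\top$ satisfies $\|\hat v-v\|\le C\|E\|/(\sigma^2|\Delta|)$. The number of sign disagreements is at most $\|\hat v-v\|^2/\min_iv_i^2$. By (2) and (3), this is at most $Cn\eta^2$.

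**Step 4: Exactness.** Let $\Pi$ be the projection onto $V^\perp$. The conditional law of $X_S$ is invariant under orthogonal maps that fix $V$ pointwise. Hence the direction of $\Pi\hat v$ is uniform in $V^\perp$, up to sign. Except with probability $p^{-4}$,
$$\|\Pi\hat v\|_\infty\le C\sqrt{\log p/n}\,\|\hat v-v\|.$$
Every $w\in V$ satisfies $\|w\|_\infty\le2\|w\|/(\sigma\sqrt n)$. Combining these bounds gives
$$\|\hat v-v\|_\infty\le C\eta\sqrt{\log p}\,\min_i|v_i|.$$
A union bound over the list finishes the proof. ∎

### A.2 Uniform Concentration and Expected Values

We now work in the rare and weak model. A bar denotes an expectation at a fixed labeling and a fixed cutoff.

**Lemma A.1.** *Fix $y$ and $\nu\ge\log p$. Let $S_h$ be the set of features with score at least $h$, where the score is $|z_j|$, $-|z_j|$ or $R_j$. With probability at least $1-e^{-2\nu}$, for all $h$,*
$$|k-\bar k|\le C(\sqrt{\nu\bar k}+\nu),$$
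*and each of $a,b,g,Q$ is within $CL(\sqrt{\nu\bar k}+\nu)$ of its expectation.*

*Proof.* Each quantity is a linear combination of sums $\sum_jw_j1\{j\in S_h\}$, with $w_j\in\{1,\theta_j^2,\xi_j^2,(\theta_j+\xi_j)^2\}$. The summands are independent. Splitting on the event $\xi_j^2\le CL$ gives, for integers $i\ge2$,
$$\mathbb E\,w_j^i1\{j\in S_h\}\le i!(CL)^i\{\mathbb P(j\in S_h)+1/p\}.$$
When $w_j=1$, the factor $L$ is not needed. Bernstein's inequality gives the claims for one $h$, with failure probability $e^{-10\nu}$.

The sums are monotone in $h$, and their expectations are continuous and $O(pL)$. It therefore suffices to take a union bound over $O(pL)$ cutoffs, between which each expectation changes by at most one. ∎

Unless stated otherwise we take $\nu=n$, so that the lemma holds for all $2^n$ labelings with probability at least $1-e^{-n}$. On this event the arguments below are deterministic. By compactness and passage to subsequences, it suffices to treat a sequence of labelings whose overlaps converge. We write $\rho$ and $x$ for the limits.

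For HCT, FDR thresholding and two-sided HCT, we will verify
$$\sum_S(z_j^2-1)\ge cH,\qquad \sqrt{nQ}+n\le D^{-c}H,\tag{4}$$
allowing $\rho=1$. For $\rho<1$ we will also show that $|\Delta|\ge cH$, with the required sign. Then $\eta\le CD^{-c}$, and Theorem 3.1 applies. Note that $\sum_S(z_j^2-1)\le H\le3Q$ always holds.

Let $m=\rho(y)\tau$, and define
$$N(t)=\#\{j:|z_j|\ge t\},\quad N_0(t)=2p\bar\Phi(t),\quad N_1(t)=s\{\bar\Phi(t-m)+\bar\Phi(t+m)\}.$$
For $S=\{j:|z_j|\ge t\}$, identity (1) and Mills' ratio give, uniformly in $t\ge0$,
$$\begin{gathered}\bar k=(1-s/p)N_0+N_1,\qquad \bar a=\tau^2N_1,\\ \bar b=(1-s/p)\,2pt\varphi(t)+\{(t-m)_+^2+O(1)\}N_1,\\ t^2N_0\le2pt\varphi(t)\le(1+t^2)N_0 .\end{gathered}\tag{5}$$
For $t=\sqrt{2qL}$, uniformly in bounded $q\ge0$,
$$N_0=nD^{1-q+o(1)},\qquad N_1=nD^{\chi(q)+o(1)},\qquad \chi(q)=1-\beta-(\sqrt q-\sqrt x)_+^2 .\tag{6}$$

The exponent of $N_1/N_0$ is strictly increasing in $q$. It vanishes at $q_0=(\beta+x)^2/(4x)$ if $x<\beta$, and at $q_0=\beta$ otherwise. Direct calculation gives
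$$q_0<1\iff x>(1-\sqrt{1-\beta})^2,\qquad (\sqrt{q_0}-\sqrt x)_+<\sqrt r\iff x>\frac{\rho\beta}{2+\rho}.\tag{7}$$
Both equivalences also hold with the strict inequalities reversed.

### A.3 Proof of Theorem 3.2

Put $\Psi=N_1/\sqrt{N_0+N_1}$. By (6), $\Psi=\sqrt nD^{\psi(q)+o(1)}$, where $\psi=\chi-(1-q)/2$ for $q\le q_0$ and $\psi=\chi/2$ for $q\ge q_0$. The first expression increases up to $q=4x$ and then decreases. The second is constant up to $q=x$ and then decreases. This gives the following table, in which $\lambda=(1-\sqrt{x/q})_+$.

| Range | Maximizers $q$ | Maximum $\psi^*$ | $\lambda$ |
|---|---|---|---|
| $x\le\beta/3$ | $4x$ | $\frac12-\beta+x$ | $1/2$ |
| $\beta/3<x<\beta$ | $q_0$ | $(1-q_0)/2$ | $(\beta-x)/(\beta+x)$ |
| $x\ge\beta$ | $[\beta,x]$ | $(1-\beta)/2$ | $0$ |

In particular, $\psi^*$ has the sign of $x-x_*$.

The next lemma establishes the tangent–secant rule of Donoho and Jin (2009) for the empirical threshold, uniformly over labelings.

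**Lemma A.2.** *Let $x>x_*$. Every limit point $q$ of $\hat t^2/(2L)$ maximizes $\psi$. At $t=\hat t$,*
$$\Psi\ge\sqrt nD^c,\qquad N\sim N_0+N_1\ge nD^c,\qquad \frac{N_0}{N_0+N_1}\to f:=\frac{\lambda}{1-\lambda}.$$

*Proof.* The threshold $\hat t$ maximizes $\mathrm{HC}=(N-N_0)/\sqrt{N(1-N/p)}$ over all $t$ with $1\le N(t)\le p/2$. On this range,
$$\mathrm{HC}\le C\Psi+C\sqrt n.\tag{8}$$
Indeed, let $C_0$ be a large constant. If $N\le C_0n$, use $\mathrm{HC}\le\sqrt{2N}$. Otherwise Lemma A.1 gives $N\asymp N_0+N_1$ and $N-N_0\le N_1+C\sqrt{nN}$.

Next consider any $t$ with $\Psi(t)\ge c\max\Psi$. Since $\Psi\le\sqrt{N_1}$, its exponent $q$ is bounded. It therefore approaches the maximizers of $\psi$, which are positive. By (6),
$$N_1\ge D^c\sqrt{n(N_0+N_1)},\qquad (s/p)N_0\le D^{-c}N_1,\qquad N_0+N_1=o(p).\tag{9}$$
Lemma A.1 now gives $N\sim N_0+N_1$ and $N-N_0\sim N_1$. Hence $\mathrm{HC}(t)\sim\Psi(t)$.

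Apply this to a maximizer of $\Psi$ and use (8). This shows that $\Psi(\hat t)\ge c\max\Psi$. Applying it again to $\hat t$ gives $\Psi(\hat t)\ge(1-o(1))\max\Psi$.

For fixed real $w$, replacing $\hat t$ by $\hat t+w/\hat t$ multiplies $N_0$ by $e^{-w}+o(1)$ and $N_1$ by $e^{-\lambda w}+o(1)$. Any limit point $f$ of $N_0/(N_0+N_1)$ must therefore satisfy
$$e^{-2\lambda w}\le fe^{-w}+(1-f)e^{-\lambda w}\quad\text{for all }w.$$
Equality holds at $w=0$, so the derivatives agree there. This gives $2\lambda=f+(1-f)\lambda$, as claimed. ∎

Lemmas A.1 and A.2 and formula (5) give $k\ge nD^c$, $Q\le CkL$ and $\sum_S(z_j^2-1)\ge ckL$. Thus (4) holds. They also give
$$\frac{\Delta}{2kL}\to(1-f)(r-\lambda^2q)-fq .$$
This limit equals $-4x$ for $x\le\beta/3$, and $r$ for $x\ge\beta$. In between, write $\kappa=x/\beta$, so that $f=(1-\kappa)/(2\kappa)$. The limit is then
$$\frac{\beta}{4\kappa\rho^2}\Big\{2\kappa(3\kappa-1)-\rho^2(1-\kappa)(3-\kappa)\Big\}.\tag{10}$$
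The quadratic in braces changes from negative to positive at its unique positive root, which is $\kappa(\rho)$. Hence $|\Delta|\ge cH$, and $\Delta$ has the sign of $x-\kappa(\rho)\beta$. ∎

### A.4 Proof of Theorem 3.3

**Part (a).** By (7), we can choose $q_1\in(q_0,1)$ with $(\sqrt{q_1}-\sqrt x)_+<\sqrt r$. At $t_1=\sqrt{2q_1L}$ we have $N\sim N_1\ge D^cN_0\ge nD^c$. So $k=N(t_1)$ satisfies the FDR criterion.

The selected set is therefore $\{j:|z_j|\ge t\}$ for some $t\le t_1$, with $k\ge nD^c$ and $N_0(t)\le k/\log p$. Lemma A.1 gives $k\sim N_1(t)\le s$, which forces $t^2\ge cL$. By (5), $Q\le CkL$ and
$$\Delta=k\{\tau^2-(t-m)_+^2+o(L)\}\ge ckL .$$
This proves (4) and $\Delta\ge cH$.

**Part (b), Step 1: Fixed thresholds.** Define $t_0>0$ by $\Phi^{-1}(1-2\bar\Phi(t_0))=-1$. We claim that every threshold $t\ge t_0$ satisfies
$$\bar\Delta\le-c\bar Q+nD^{-c}.\tag{11}$$
By (7), we can choose $q_1<q_0$ such that $q_1>1$ or $\sqrt{q_1}-\sqrt x>\sqrt r$. Let $t_1=\sqrt{2q_1L}$.

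- If $t_0\le t\le t_1$, then $N_1\le D^{-c}N_0$. By (5), $\bar\Delta\le-t^2N_0/2$ and $\bar Q\le(t^2+4)N_0$.
- If $t>t_1$ and $q_1>1$, then $|\bar\Delta|\le\bar Q(t)\le\bar Q(t_1)\le nD^{-c}$.
- In the remaining case, $(t-m)^2\ge(1+c)\tau^2$. By (5), the noise features and the signal features each contribute to $\bar\Delta$ at most $-c$ times their contribution to $\bar Q$.

Each case gives (11).

**Step 2: Composite scores.** Given $U_j$, the event $R_j\ge h$ equals $\{|z_j|\ge t_j\}$, where
$$\Phi^{-1}(1-2\bar\Phi(t_j))=T_j:=\{h-(1-\omega)U_j\}/\omega .$$
So $\bar\Delta$ and $\bar Q$ are averages, over $T_1$, of the quantities in Step 1.

Since $k\le p/2$, Lemma A.1 gives $h\ge-o(1)$. Thus $T_1$ is Gaussian with fixed variance and mean at least $-1/2$. Put $p_1=\mathbb P(-1\le T_1\le0)$. Log-concavity of $\Phi$ gives $\mathbb P(T_1<-1)\le Cp_1$. For $\omega=1$ this is trivial.

The event $\{-1\le T_1\le0\}$ contributes at least $p_1p/3$ to $\bar Q$. The event $\{T_1<-1\}$ contributes $O(p_1p)$ to $\bar Q$, and at most $Cp_1s(\tau^2+1)=o(p_1p)$ to $\bar\Delta$. Averaging therefore preserves (11).

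**Step 3: Conclusion.** For $k\ge nD^\delta$, the errors in Lemma A.1 are $o(k)$. Since $Q\ge k$,
$$\Delta\le-cQ,\qquad \eta\le C\big(\sqrt{n/Q}+n/Q\big).\tag{12}$$
Apply Theorem 3.1 to the list of all top-$k$ sets.

**Part (c).** For fixed $y$, use Lemma A.1 with $\nu=\log p$. Then (12) holds for all $n/L\le k\le p/2$.

Let $S^*$ be the top-$k^*$ set, where $k^*=\lceil C_1n/L\rceil$. Its threshold satisfies $N_0(t)\le2k^*$, so $t^2\ge L$. Hence $Q\ge\frac12\sum_{S^*}z_j^2\ge C_1n/2$ for every $k\ge k^*$. For large $C_1$, Theorem 3.1 gives $\mathrm{Err}(\mathcal T(y),y)\le\varepsilon/2$. It follows that $\mathrm{Err}(\mathcal T(y),\ell)\ge\varepsilon/2$.

For $k<k^*$, the output is $\operatorname{sign}(X_{S^*}w)$ for some unit vector $w$. Take an independent $\xi'\sim N(0,I_{k^*})$ and write
$$X_{S^*}=\tilde Z+e\theta_{S^*}^\top+u(\xi_{S^*}-\xi')^\top,\qquad \tilde Z=W+u\xi'^\top .$$
Given $\xi$, the matrix $\tilde Z$ is standard Gaussian. With probability tending to one, each row of $X_{S^*}-\tilde Z$ has norm at most $C\sqrt{k^*L/n}\le C_2$.

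Halfspaces in $\mathbb R^{k^*}$ have VC dimension $o(n)$. So, uniformly over unit vectors $w$, a fraction $\bar\Phi(C_2)-o_{\mathbb P}(1)$ of the samples satisfy $\ell_i(\tilde Zw)_i<-C_2$. These samples are misclassified. The same applies to $-w$. ∎

### A.5 Proof of Theorem 3.4

Evaluate $N_0$ and $N_1$ at $\hat t$, where (9) holds. Since $t^\circ\le\hat t\varphi(\hat t)/\varphi(1)$, the added set $\{j:|z_j|\le t^\circ\}$ contains at most $CLN_0$ noise features in expectation.

A signal feature is less likely than a noise feature to fall in this set. The expected number of signal features in it is therefore at most $CL(s/p)N_0=o(N_1)$. Each of them has $\theta_j^2+\xi_j^2=O(L)$.

By (1), the noise features in the two parts of $S$ contribute exactly zero to $\bar b$. They also contribute nothing to $\bar a$ or $\bar g$. By (9), the errors in Lemma A.1 are at most
$$CL\big(\sqrt{nL(N_0+N_1)}+n\big)=o(N_1).$$
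Consequently,
$$a\sim\tau^2N_1,\quad b=\{(\hat t-m)_+^2+o(L)\}N_1,\quad H\asymp LN_1,\quad Q\le CL(N_0+N_1).$$
The same cancellation gives $\sum_S(z_j^2-1)\ge(1-o(1))\hat t^2N_1$. Together with (9), these bounds prove (4).

Every maximizer of $\psi$ satisfies $q\le4x$, so $(\hat t-m)_+\le(\rho+o(1))\tau$. Therefore
$$\Delta\ge(1-\rho^2-o(1))\tau^2N_1\ge cH .\qquad∎$$

### A.6 Proof of Theorem 3.5

**Step 1: The information in the Gram matrix.** We may assume that $S$ is nonempty. The triple $(\theta,z,S)$ is independent of $\ell$, and we condition on it. With $e_\perp=e-\rho(y)u$,
$$X_S=uz_S^\top+e_\perp\theta_S^\top+W .$$
Let $O$ be uniform among the $k\times k$ orthogonal matrices fixing $z_S$. Then $X_SO$ has the same Gram matrix as $X_S$.

Compare the law of $X_SO$ given $\ell$ with the reference law of $uz_S^\top+W$, which does not involve $\ell$. Use $\mathrm{KL}\le\log(1+\chi^2)$, and let $O'$ be an independent copy of $O$. This gives
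$$\mathrm{KL}\le\log\mathbb E\exp\big(\|e_\perp\|^2\langle O^\top\theta_S,O'^\top\theta_S\rangle\big)\le K:=\frac{\langle\theta_S,z_S\rangle^2}{\|z_S\|^2}+\frac{a^2}{k}.$$
Here we used that a coordinate of a uniform unit vector in $\mathbb R^{k-1}$ is sub-Gaussian with variance proxy $1/(k-1)$. The last term is not needed when $k=1$.

**Step 2: $K=o_{\mathbb P}(n)$.** Let $w_j=\mathbb P(\theta_j\ne0\mid z)$. Given $z$, the $\theta_j$ are independent. Cauchy–Schwarz gives
$$\mathbb E[a/\sqrt k\mid z]\le\tau^2\|w\|,\qquad \mathbb E\big[\langle\theta_S,z_S\rangle^2/\|z_S\|^2\mid z\big]\le\tau^2(\|w\|^2+1).$$

Let $\Lambda=e^{-m^2/2}\cosh(mz_j)$ be the likelihood ratio of a signal feature, and let $\mathbb E_0$ denote expectation under $z_j\sim N(0,1)$. For $\zeta\in[0,1]$ we have $w_j\le2(D^{-\beta}\Lambda)^\zeta$. Convexity gives $\mathbb E_0\Lambda^{1+\zeta}\le e^{\zeta(1+\zeta)m^2/2}$. Hence
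$$\mathbb E\|w\|^2=pD^{-\beta}\,\mathbb E_0[\Lambda w_j]\le nD^{1-(1+\zeta)(\beta-\zeta x)+o(1)} .$$
At $\zeta=\min\{1,(\beta-x)/(2x)\}$, the exponent is $2\psi^*+o(1)$. Since $\psi^*<0$, we obtain $K=o_{\mathbb P}(n)$.

**Step 3: Conclusion.** Under the reference law, $\hat\ell$ is independent of $\ell$, and $\mathbb E\ell=\rho(y)y$. Fix $\delta>0$. Hoeffding's inequality for sampling without replacement shows that the event $|\hat\ell^\top\ell|/n\ge\rho(y)+\delta$ has reference probability at most $2e^{-c\delta^2n}$.

By data processing for KL divergence, its true conditional probability is at most $(K+\log2)/(c\delta^2n-\log2)$. This is $o_{\mathbb P}(1)$. ∎

### A.7 Proof of Corollary 3.6

**Copying cases.** Take $J$ to be a small compact neighborhood of $\rho$. Each round changes at most a fraction $D^{-c}$ of the labels. For $D^{c/2}$ rounds, the overlap therefore stays in $J$ and the total change is at most $D^{-c/2}$. An independent start is an exact fixed point with probability tending to one.

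**Correcting cases.** For fixed $r$, each correcting condition persists as $\rho$ increases. For FDR thresholding, the condition $x>\rho\beta/(2+\rho)$ reads $r>\beta/\{\rho(2+\rho)\}$. For HCT, positivity of (10) reads $2(r/\beta)(3\kappa-1)>(1-\kappa)(3-\kappa)$, which persists as $\kappa$ increases to one. The remaining conditions are immediate.

We have $\|A-(u^\top Au)uu^\top\|\le CH\|e-u\|\le CH\sqrt\varepsilon$. By (2), (4) and Davis–Kahan, all $y$ with overlap in $[\rho,1]$ satisfy
$$\mathrm{Err}(\mathcal T(y),\ell)\le C_3\varepsilon+D^{-c},$$
for a constant $C_3\ge1$.

Fix a small $\varepsilon_0>0$. The first round has error below $\varepsilon_0$. An error below $\varepsilon_0$ is followed by one below $2C_3\varepsilon_0$. An error in $[\varepsilon_0,2C_3\varepsilon_0]$ is followed by one below $\varepsilon_0$, because the rule corrects on that compact range. All later errors are thus at most $2C_3\varepsilon_0$, and $\varepsilon_0$ was arbitrary.

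For an independent start, $y^{(1)}=\pm\ell$ with probability tending to one. At $y=\ell$ we have $A=(u^\top Au)ee^\top$. Then (4) and Step 4 of Section A.1, with $V=\operatorname{span}(e)$, show that $\mathcal T(\ell)=\pm\ell$ with probability tending to one. ∎

### A.8 Proof of Proposition 3.7

The output maximizes $v^\top M_dv$ over $v\in\{\pm1\}^n$, where $M_d$ is the best rank-$d$ approximation of $M=X_SX_S^\top$. In the cases covered, $k\ge n$, $Q\le CkL$ and $|\Delta|\ge ckL$. Since $YY^\top$ has rank at most two, (2) gives
$$\|M_d-YY^\top\|\le2\|M-YY^\top\|\le2(k+\|E\|)=o(|\Delta|).$$

Let $\bar v_+$ and $\bar v_-$ be the averages of $v_i\ell_i$ over the correctly and incorrectly labeled samples. The calculation in Step 2 of Section A.1, applied to $YY^\top=A+kuu^\top$, gives
$$v^\top YY^\top v/n=B_+\bar v_+^2+B_-\bar v_-^2+2\varepsilon(1-\varepsilon)(\Delta-k)\bar v_+\bar v_-,$$
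with $B_\pm\ge0$. All three terms are maximized by $y^*$.

Comparing the optimizer with $y^*$ therefore forces $\bar v_+\bar v_-=\operatorname{sign}(\Delta)+o(1)$. This is the statement that $\mathrm{Err}(v,y^*)=o(1)$. ∎
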